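# The Size of Two-Layer Nets for Exact Classification: Polynomial in the Plane, Exponential in Space

Claude

*Autonomous unpublished manuscript*

We ask how many hidden units a two-layer threshold network needs to realise a polyhedral decision region exactly. Gibson characterised the realisable bounded regions of $\mathbb R^2$ whose bounding lines are in general position, but gave no bound on network size. We remove both hypotheses and supply a bound. A planar region with $k$ bounding lines either contains one of three combinatorial obstructions or is realised by a majority vote of $O(k^4\log^{8/3}(2kR))$ units, where $R$ is a condition number of the lines. Under Gibson's hypotheses the factor $k^4$ improves to $k^{8/3}$. No such theorem holds in $\mathbb R^3$: we construct bounded realisable regions with $O(k)$ bounding planes and $R=k^{O(1)}$ whose smallest two-layer networks have $2^{\Theta(k)}$ units.

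## 1. INTRODUCTION

A two-layer threshold network with $N$ hidden units classifies $x\in\mathbb R^n$ by the sign of
$$g(x)=a_0+\sum_{i=1}^N a_i\,\mathbf 1[w_i\cdot x+q_i\ge0].$$
It *realises* a set $S$ if, almost everywhere, $g>0$ on $S$ and $g<0$ off $S$. For a realisable set let $N(S)$ be the least possible $N$.

Up to null sets, a realisable set is *polyhedral*, meaning a finite union of closed convex polyhedra with nonempty interiors. A hyperplane is *essential* for such a set if it contains an $(n-1)$-dimensional piece of the boundary. It is *inconsistent* if it contains two such pieces along which $S$ lies on opposite sides.

Gibson [1, Theorem 4] proved that a bounded polyhedral subset of $\mathbb R^2$ with no three essential lines concurrent is realisable exactly when no essential line is inconsistent. His proof uses universal approximation and does not bound $N(S)$. He left open the unbounded and degenerate cases, higher dimensions, and the construction of the networks.

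Other necessary conditions and sufficient conditions were given by Zwietering, Aarts and Wessels [2], and a higher-dimensional sequel to [1] is [3]. The closest work to ours is that of Brightwell, Kenyon and Paugam-Moisy [4] (see also [5]). They characterised planar realisability near a multiple point and near infinity, and found a nonlocal obstruction, the critical cycle. Mayoraz [6] showed that recognising realisable sets is NP-hard in general. With a second hidden layer, every polyhedral set has a network of size linear in the size of a polyhedral complex describing it [7]. Exponential separations between one and two hidden layers are known for approximation when the dimension grows (e.g., [8]). We know of no published polynomial bound on $N(S)$ in Gibson's setting, and of no exponential lower bound for well-conditioned sets in a fixed dimension.

Any bound must involve metric data, since $N(S)$ is already unbounded among realisable sets with eight essential lines [1, Section 2]. Write each essential hyperplane as $w\cdot x+q=0$, with $(w,q)$ a unit vector, and add the vector $(0,\dots,0,1)$ to the list. When these vectors span $\mathbb R^{n+1}$, the *condition number* $R(S)\ge1$ is the reciprocal of the smallest nonzero absolute value of a determinant formed from $n+1$ of them. For fixed $n$, integer coefficients of $B$ bits give $\log R=O(B)$.

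Our main contribution is to determine the dimensions in which realisability implies realisability by a small network. Theorem 4 covers all planar polyhedral sets, contains Gibson's theorem, and bounds $N(S)$ by a polynomial in $k$ and $\log R$. Theorem 9 shows that in each dimension $n\ge3$ there is not even a bound polynomial in $k$ and $R$.

## 2. REALISABLE SUBSETS OF $\mathbb R^2$

Fix a polyhedral set $S\subset\mathbb R^2$ with $k$ essential lines. If they are all parallel, the problem is one-dimensional and $k$ units suffice. We exclude this case. All implied constants in this section are absolute.

Identify a point $p$ of the plane with the unit vector in the direction $(p,1)$. On the upper hemisphere put $\sigma=1$ on $S$ and $\sigma=-1$ off $S$, and extend by $\sigma(-x)=-\sigma(x)$. The constant term of a network corresponds to $\operatorname{sgn}x_3$. Thus $S$ is realisable if and only if $\sigma g>0$ almost everywhere for some
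$$g(x)=\sum_i\alpha_i\operatorname{sgn}(w_i\cdot x),\qquad w_i\in\mathbb R^3\setminus\{0\}.\tag{2.1}$$

The equator and the essential lines give great circles $H_i=\{\ell_i=0\}$, $0\le i\le k$, where the $\ell_i$ are linear forms of norm one. We call these circles the *lines*. They divide the sphere into vertices, edges and cells. Since the $\ell_i$ have rank three, the cells are convex spherical polygons, and the ends of an edge are never antipodal.

The function $\sigma$ is constant on each cell. The *type* of an edge is the mean of $\sigma$ over its two adjacent cells, so it is $1$, $0$ or $-1$. The cells around a vertex fall into opposite pairs.

**Definition 1.** A line is *inconsistent* if it has two edges of type $0$ whose positive cells lie on opposite sides of it. A vertex is *twisted* if it has both a pair of opposite positive cells and a pair of opposite negative cells.

For essential lines this is the earlier notion of inconsistency. It now applies to the equator too.

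**Definition 2.** A line through a vertex $v$ is *separating at $v$* if both its edges at $v$ have type $0$. It is *silent at $v$* if they have the same nonzero type. Write $H\prec H'$ if, at some common vertex, $H$ is silent and $H'$ is separating. A *critical cycle* is a directed cycle of $\prec$. If there is none, let $h\le k+1$ be the largest number of lines in a directed path of $\prec$.

These obstructions are adapted from [1, 2, 4]. We include the proof that they are obstructions in the form stated here.

**Lemma 3** (cf. [1, 2, 4]). *A realisable set has no inconsistent line, twisted vertex or critical cycle.*

*Proof.* Take $g$ as in (2.1), with distinct circles, and let $a_i$ be the coefficient of $\operatorname{sgn}\ell_i$ (zero if absent). Crossing $H_i$ towards $\ell_i>0$ at a generic point changes $g$ by $2a_i$. Hence $H_i$ is consistent.

Near a vertex $v$ we have $g=c+\psi$, where $c$ is constant and $\psi$ is the sum of the terms whose circles contain $v$. The function $\psi$ takes opposite values in opposite directions from $v$. Opposite positive cells therefore force $c>0$, and opposite negative cells force $c<0$. So $v$ is not twisted.

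The four values of $g$ immediately beside the edges of $H_i$ at $v$ have the form $c\pm b\pm a_i$. If $H_i$ is silent at $v$, they have one sign, so $|a_i|<|c|$. If it is separating, then $|c\pm b|<|a_i|$, so $|c|<|a_i|$. Thus $H_i\prec H_j$ implies $|a_i|<|a_j|$, which excludes cycles. ∎

**Theorem 4.** *Let $S\subset\mathbb R^2$ be a polyhedral set with $k$ essential lines, not all parallel, and put $L=\log(2kR(S))$. The following are equivalent.*

(i) *$S$ is realisable.*

(ii) *There is no inconsistent line, twisted vertex or critical cycle.*

(iii) *$S$ is realised by a function* (2.1) *with $O(k^4L^{8/3})$ terms and every $\alpha_i=1$.*

*More precisely, under* (ii) *the number of terms can be taken to be $O((hk^2L^2)^{4/3})$.*

**Corollary 5.** *Let $S$ be bounded, with no three essential lines through a point of $\mathbb R^2$. If no essential line is inconsistent, then $N(S)=O((kL)^{8/3})$.*

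*Proof.* Near the equator $\sigma=-\operatorname{sgn}x_3$. So the equator is consistent, and none of its vertices is twisted or has a silent line. Every other vertex has four cells. A twist there would make both lines inconsistent, and one line cannot be silent while the other separates. Hence (ii) holds with $h=1$. ∎

The proof of Theorem 4 needs three auxiliary results. The first assigns a value to each side of each end of an edge. Assume (ii), and choose the signs of the $\ell_i$ so that $\sigma=\operatorname{sgn}\ell_i$ beside every edge of type $0$ on $H_i$.

**Lemma 6.** *There are numbers $a_i$ for the lines, $c_v$ for the vertices, and $b_{v,e}$ for the incident vertex–edge pairs, all $O(h)$ in absolute value, such that:*

(a) *$\sigma\cdot(b_{v,e}+a_i\operatorname{sgn}\ell_i)\ge1$ on both cells adjacent to $e\subset H_i$;*

(b) *$b_{v,e}+b_{v,e'}=2c_v$ when $e,e'$ are the two edges of one line at $v$;*

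(c) *$c_{-v}=-c_v$ and $b_{-v,-e}=-b_{v,e}$.*

*Proof.* Let $a_i$ be twice the largest number of lines in a directed path ending at $H_i$. Then $2\le a_i\le2h$, and $H_i\prec H_j$ implies $a_j\ge a_i+2$.

Put $s_v=1$ if $v$ has opposite positive cells, $s_v=-1$ if it has opposite negative cells, and $s_v=0$ otherwise. With $\max\emptyset=0$, define
$$c_v=s_v\bigl(1+\max\{a_i:H_i\text{ is silent at }v\}\bigr).$$

Fix $v\in H_i$ and write $a=a_i$, $c=c_v$. For an edge of type $1$, $0$ or $-1$, condition (a) asks for $b\ge a+1$, $|b|\le a-1$ or $b\le-a-1$, respectively. Up to symmetry there are four cases for the types of $(e,e')$.

- *Types $(0,0)$.* Here $|c|\le a-1$. Take $(b_{v,e},b_{v,e'})=(c,c)$.
- *Types $(1,1)$.* Here $c\ge a+1$. Take $(c,c)$.
- *Types $(1,0)$.* The positive cell beside $e'$ is opposite a cell beside $e$, so $c\ge1$. Take $(2c+a-1,\,1-a)$.
- *Types $(1,-1)$.* Take $(c+|c|+a+1,\;c-|c|-a-1)$.

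Make these choices at one vertex of each antipodal pair, and use (c) at the other. ∎

Next we extend these values over the sphere at random. On average the extension will differ from a network by a continuous function. This is a quantitative counterpart of Gibson's use of a continuous correction [1, Proposition 5].

**Proposition 7.** *There are random functions $F$ and $g$ on the sphere with the following properties.*

(a) *For each $x$ on no line, $\sigma(x)F(x)\ge1$ almost surely.*

(b) *$|F|=O(h)$, and almost everywhere $F$ is a combination of $O(k^2)$ functions $\mathbf 1_\Delta-\mathbf 1_{-\Delta}$, where the $\Delta$ are spherical triangles and the coefficients are $O(h)$.*

(c) *$g$ has the form* (2.1) *with $\sum|\alpha_i|=O(hk^2)$.*

(d) *If $x,x'$ lie on no line and $|x-x'|\le\varepsilon\le1/(50R^2)$, then*
$$\Pr\bigl[(F-g)(x)\ne(F-g)(x')\bigr]=O(k^2R^2\varepsilon).$$

*Proof.* Put $\rho=1/R$. By the definition of $R$, distinct lines satisfy $|\ell_i\times\ell_j|\ge\rho$, and $|\ell_i(v)|\ge\rho$ for each vertex $v\notin H_i$.

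*The function $F$.* Take independent $\omega_0,\dots,\omega_k$ uniform on $[1,2]$. At a point $x$, order the lines by increasing $\omega_i|\ell_i(x)|$. Ties occur only on the circles $\omega_i\ell_i=\pm\omega_j\ell_j$, which we call the *bisectors* of the pair $\{i,j\}$.

For each edge $e$ and each of its ends, fix an auxiliary line through that end, other than the line of $e$. Use the same choices for $-e$. Neither auxiliary line contains the other end.

For $x$ on no line or bisector, select the edge $e$ of its cell whose line $H_i$ comes first in the order. Then select the end $v$ of $e$ whose auxiliary line comes first. Put
$$F(x)=b_{v,e}+a_i\operatorname{sgn}\ell_i(x).$$
By Lemma 6, $F$ is odd, is $O(h)$, and satisfies (a).

Within a cell all the comparisons are linear. If the cell has $s$ edges, the first selection divides it into $s$ convex polygons. Their adjacency graph is planar, so they have $O(s)$ sides in total. The second selection cuts each polygon at most once. Triangulating by any fixed rule and summing over the cells proves (b).

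*The function $g$.* On the cap $|x-v|\le\rho/4$, lines through $v$ have $\omega_i|\ell_i|\le\rho/2$, and all other lines have $\omega_i|\ell_i|\ge3\rho/4$. So we select an edge at $v$, and then the end $v$.

Suppose $d_v$ lines pass through $v$. On the cap, $F-c_v$ is constant on the sectors cut out by these lines and $d_v$ of their bisectors. By Lemma 6(b) it takes opposite values on opposite sectors.

An odd step function of direction equals the sum of the sign functions of its dividing lines, each weighted by half its jump: the difference has no jumps and is odd, so it vanishes. The jump across $H_i$ is $2a_i$. Hence on the cap
$$F=c_v+\sum_{H_i\ni v}a_i\operatorname{sgn}\ell_i+\phi_v,\tag{2.2}$$
where $\phi_v$ is a combination of the sign functions of those $d_v$ bisectors, with coefficients $O(h)$. Since $F$ is odd, $\phi_{-v}=\phi_v$. Define
$$g=\sum_{i=0}^k a_i\operatorname{sgn}\ell_i+\sum_{\{v,-v\}}\phi_v .$$
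As $\sum d_v=O(k^2)$, (c) holds.

*Proof of* (d). Let $\Gamma$ be the short arc from $x$ to $x'$. Call a pair $\{i,j\}$ *remote* if $\max(|\ell_i(x)|,|\ell_j(x)|)\ge\rho^2/25$. If a bisector of the pair meets $\Gamma$, then
$$\bigl|\,\omega_i|\ell_i(x)|-\omega_j|\ell_j(x)|\,\bigr|\le4\varepsilon.$$
For a remote pair this has probability at most $200\varepsilon/\rho^2$. It therefore suffices to show that $F-g$ agrees at $x$ and $x'$ when no bisector of a remote pair meets $\Gamma$.

Suppose first that $|x-v|<\rho/8$ for some vertex $v$. Then $\Gamma$ lies in the cap about $v$. By (2.2), $F-g$ is there a constant minus the sum of the $\phi_{v'}$ over the other antipodal pairs. The bisectors in these terms belong to pairs containing a line that misses $v$. Such pairs are remote, so the sum is constant on $\Gamma$.

Otherwise consider any pair $\{i,j\}$, meeting at $\pm v$. The component $y$ of $x$ orthogonal to $v$ satisfies
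$$\frac{\rho}{8\sqrt2}\le|y|\le\frac{|\ell_i(x)|+|\ell_j(x)|}{\rho}.$$
So every pair is remote. The order of the lines is then constant along $\Gamma$, and $\Gamma$ meets at most one line. If it meets none, $F$ and $g$ are both constant on it. If it crosses an edge $e\subset H_i$, then $H_i$ is first in the order. Both $x$ and $x'$ then select $e$ and the same end of $e$, so $F$ and $g$ change by the same amount $\pm2a_i$. ∎

The last auxiliary result lets us approximate triangles at a cost that grows only with the square of the logarithm of the accuracy.

**Lemma 8.** *For each $M\ge1$ there is a function $T_M(y)=\int\operatorname{sgn}(w\cdot y)\,d\nu_M(w)$ on $\mathbb R^3$, with $\nu_M$ a signed measure of total variation $O(M^2)$, such that $|T_M(y)|\le1$ whenever $y_1y_2y_3\ne0$, and*
$$T_M(y)=\operatorname{sgn}(y_1y_2y_3)+O(e^{-M})\qquad\text{if }e^{-M}\le|y_1|,|y_2|,|y_3|\le1.$$

*Proof.* Let
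$$T(y)=\tfrac12\bigl[\operatorname{sgn}(-y_1+y_2+y_3)+\operatorname{sgn}(y_1-y_2+y_3)+\operatorname{sgn}(y_1+y_2-y_3)-\operatorname{sgn}(y_1+y_2+y_3)\bigr].$$
This function is odd in each variable. Apart from cases of equality, it equals $\operatorname{sgn}(y_1y_2y_3)$ when $|y_1|,|y_2|,|y_3|$ satisfy the triangle inequalities, and it is zero otherwise.

Let $A$ be the set of $(s,t)$ for which $e^s,e^t,1$ satisfy the triangle inequalities. It is symmetric in $s$ and $t$. For $|s|\ge1$ its section at $s$ has length $\ln\bigl((e^s+1)/|e^s-1|\bigr)=O(e^{-|s|})$. So $A$ has finite positive area $\kappa$, of which $O(e^{-M})$ lies outside $[-M,M]^2$. Put
$$T_M(y)=\frac1\kappa\int_{[-2M,2M]^2}T(e^sy_1,e^ty_2,y_3)\,ds\,dt.$$
This is $\operatorname{sgn}(y_1y_2y_3)$ times the fraction of $A$ lying in the translate of $[-2M,2M]^2$ by $(\ln|y_1/y_3|,\ln|y_2/y_3|)$. In the stated range that translate contains $[-M,M]^2$. ∎

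*Proof of Theorem 4.* Clearly (iii) implies (i), and (i) implies (ii) by Lemma 3. Assume (ii), and take $F$ and $g$ from Proposition 7.

Put $\varepsilon=c/(hk^4R^2)$ with $c$ a small constant. Since $|F-g|=O(hk^2)$, part (d) shows that $\mathbb E(F-g)$ varies by at most $1/8$ between points off the lines at distance at most $\varepsilon$.

Let $\Theta$ be an independent random rotation, with Haar distribution conditioned on $\|\Theta-I\|\le\varepsilon$. For $x$ on no line, the function
$$G_1(x)=\mathbb E\bigl[g(x)-g(\Theta x)+F(\Theta x)\bigr]$$
is within $1/8$ of $\mathbb EF(x)$. Hence $\sigma G_1\ge7/8$.

The conditioning event has Haar probability at least a constant times $\varepsilon^3$. Consequently, for every linear form $f$ of norm one,
$$\Pr\bigl[|f(\Theta x)|<e^{-M}\bigr]=O(e^{-M}\varepsilon^{-3}).\tag{2.3}$$

Write a triangle as $\Delta=\{f_1,f_2,f_3>0\}$, with forms of norm one. Then almost everywhere
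$$\mathbf 1_\Delta-\mathbf 1_{-\Delta}=\tfrac14\bigl[\operatorname{sgn}f_1+\operatorname{sgn}f_2+\operatorname{sgn}f_3+\operatorname{sgn}(f_1f_2f_3)\bigr].$$
Expand $F(\Theta x)$ in this way and replace each $\operatorname{sgn}(f_1f_2f_3)$ by $T_M(f_1,f_2,f_3)$. By Lemma 8 and (2.3), this changes $G_1(x)$ by $O(hk^2e^{-M}\varepsilon^{-3})$. That is at most $1/8$ for a suitable $M=O(L)$.

Negative coefficients can be absorbed by replacing $w$ with $-w$. We obtain a probability measure $\nu$ on the sphere and a number $V=O(hk^2L^2)$ such that
$$\sigma(x)\int\operatorname{sgn}(w\cdot x)\,d\nu(w)\ge\frac3{4V}\qquad\text{for all $x$ on no line.}\tag{2.4}$$

We discretise $\nu$, as is done for uniform approximation by networks in [9, 10]. Matoušek's discrepancy theorem [11], with the reduction in [12], gives $\delta$-approximations of size $O(\delta^{-4/3})$ for finite set systems of quadratic shatter function. Hemispheres have quadratic shatter function, and the Vapnik–Chervonenkis theorem reduces a general measure to a finite sample. Thus there is a list $w_1,\dots,w_N$, with $N=O(\delta^{-4/3})$, such that the fraction of the list in each open hemisphere is within $\delta$ of its $\nu$-measure.

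Take $\delta=1/(8V)$. Then $N^{-1}\sum_i\operatorname{sgn}(w_i\cdot x)$ is everywhere within $1/(4V)$ of the integral in (2.4), so it realises $S$. Finally $N=O(V^{4/3})$ and $h\le k+1$. ∎

*Remark.* The exponent of $k$ in Corollary 5 cannot be reduced below $2$. In a $(2r-1)\times(2r-1)$ array of unit squares, take all squares with both indices odd, none with both indices even, and any subset of the rest. Along each boundary segment the set lies on the side of the odd row or column, so Corollary 5 applies, with $k\le4r$ and $R=r^{O(1)}$. There are $2^{\Omega(r^2)}$ such sets. Networks with $N$ hidden units induce only $r^{O(N)}$ labellings of the centres of the squares. So some of these sets need $\Omega(r^2/\log r)$ units.

## 3. REALISABLE SUBSETS OF $\mathbb R^n$, $n\ge3$

In the plane, Lemma 6 needed only to order the weights of the essential lines. In space a region can force weights to double repeatedly. Large weights alone do not imply many units, so we also use facets of small weight, on which the traces of the other units must nearly cancel.

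**Theorem 9.** *For each $n\ge3$ there are constants $c,C>0$ and, for every $m\ge5$, a bounded realisable polyhedral set $S_m\subset\mathbb R^n$ such that:*

(i) *$S_m$ has at most $Cm$ essential hyperplanes, and $R(S_m)\le m^C$;*

(ii) *$S_m$ is realised by a network with two hidden layers and at most $Cm$ units;*

(iii) *$2^{cm}\le N(S_m)\le2^{Cm}$.*

No restriction is placed on the weights in (iii).

We first show that cancellation in many generic directions requires many points. Matoušek, Přívětivý and Škovroň [13] proved that $m$ suitable discrete X-rays determine all planar sets of up to $2^{\Omega(m/\log m)}$ points. We need a stable statement of this kind for sets of exponential size, and prove it in full.

Let $t_1,\dots,t_m\in\mathbb R$ be algebraically independent over $\mathbb Q$, and put $\pi_i(u,v)=u+t_iv$.

**Lemma 10.** *If $Q\subset\mathbb R^2$ and $|Q|\le e^{m/8192}$, then $\sum_{i=1}^m(|Q|-|\pi_iQ|)\le m|Q|/4$.*

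*Proof.* Take a counterexample of least size. Let $V_i$ be the set of points that share their $\pi_i$-fibre with another point of $Q$. By minimality, every point belongs to more than $m/4$ of the $V_i$.

*Polynomial functions on $Q$.* Work in the ring $P=\mathbb R[\tau]^Q$. Say that $y\in P$ *respects $i$* if its evaluation at $\tau=t_i$ is constant on every $\pi_i$-fibre. The elements respecting $i$ form an $\mathbb R[\tau]$-subalgebra.

Algebraic independence gives derivations $D_j:\mathbb R\to\mathbb R$ with $D_jt_j=1$ and $D_jt_i=0$ for $i\ne j$. Define $f_j\in P$ by
$$f_j(u,v)=D_ju+\tau(D_jv+\lambda),$$
choosing the constant $\lambda$ so that every entry has degree exactly one.

Distinct points of one $\pi_i$-fibre have differences satisfying $\Delta u+t_i\Delta v=0$ and $\Delta v\ne0$. Applying $D_j$ gives
$$D_j\Delta u+t_iD_j\Delta v=-(D_jt_i)\Delta v.$$
Hence $f_j$ respects every $i\ne j$, while at $\tau=t_j$ it separates the points of each $\pi_j$-fibre.

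*Degrees of submodules.* Every $\mathbb R[\tau]$-submodule $E\subset P$ is free. If its rank is $r$, let $\delta(E)\ge0$ be the largest degree of an $r\times r$ minor of a basis matrix, with $\delta(0)=0$. We use three standard facts (cf. [14]):

1. $\delta(f_jE)=\delta(E)+r$.
2. If $E\subset E'$ have equal rank, then $\delta(E)=\delta(E')+\dim_{\mathbb R}(E'/E)$.
3. $\delta(E+E')+\delta(E\cap E')\le\delta(E)+\delta(E')$.

The first two follow by taking determinants. For the third, choose a basis of $E$ of least total degree. Its leading coefficient vectors are independent, since a dependence would allow one degree to be lowered. So its total degree is $\delta(E)$, and for large $d$ the elements of $E$ of degree below $d$ form a space of dimension $rd-\delta(E)$. Now apply the dimension formula for sums and intersections.

Put $\Psi(E)=\delta(E)-16r\ln r$, with $\Psi(0)=0$.

*The iteration.* Suppose $E$ has rank $r\ge1$, that $\Psi(E)\le0$, and that its elements respect all indices outside a set $J$ with $|J|\le m/16$. We find $j\notin J$ and a nonzero submodule respecting all indices outside $J\cup\{j\}$, for which $\Psi/\text{rank}$ is smaller by at least $1/32$.

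We have $\delta(E)\le16r\ln|Q|\le rm/16$. Let $q_j$ be the dimension of the image of $E$ under evaluation at $t_j$ followed by restriction to $V_j$. Choose a nonzero $r\times r$ minor, indexed by $B\subset Q$, and let $o_j$ be its order of vanishing at $t_j$. The corresponding matrix has corank at most $o_j$ there, so $q_j\ge|B\cap V_j|-o_j$. Therefore
$$\sum_{j\notin J}q_j\ge r(m/4-|J|)-\delta(E)\ge rm/8.$$
Fix $j\notin J$ with $q_j\ge r/8$.

Let $E^+=E+f_jE$ have rank $r+a$, and put $E^0=\{y\in E:f_jy\in E\}$. Then $f_jE^0=E\cap f_jE$, so $E^0$ has rank $r-a$. Facts 1 and 3 give
$$\delta(E^+)+\delta(E^0)\le2\delta(E)+a.$$

If $y\in E^0$, then both $y$ and $f_jy$ respect $j$. This forces $y$ to vanish on $V_j$ at $\tau=t_j$. So the map defining $q_j$ factors through $E/E^0$.

Let $E^-\subset E$ be the preimage of the torsion submodule of $E/E^0$. Since $E/E^0\cong\mathbb R[\tau]^a\oplus(E^-/E^0)$, we get $q_j\le a+\dim_{\mathbb R}(E^-/E^0)$. Fact 2 now yields
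$$\delta(E^+)+\delta(E^-)\le2\delta(E)+2a-r/8.$$
Also $(r+a)\ln(r+a)+(r-a)\ln(r-a)\ge2r\ln r+a^2/r$. Hence
$$\Psi(E^+)+\Psi(E^-)\le2\Psi(E)+2a-\frac{16a^2}{r}-\frac r8\le2\Psi(E)-\frac r{16}.$$
The ranks of $E^+$ and $E^-$ sum to $2r$, so one of them is nonzero and has $\Psi/\text{rank}\le\Psi(E)/r-1/32$. Both respect all indices outside $J\cup\{j\}$.

*Conclusion.* Start with $J=\emptyset$ and the submodule generated by the constant function $1$, for which $\Psi=0$. After $\lfloor m/16\rfloor+1$ steps we have $\Psi/\text{rank}<-m/512$. But always $\Psi/\text{rank}\ge-16\ln|Q|\ge-m/512$, a contradiction. ∎

The next step is the argument of Berinde *et al.* [15] for expander matrices.

**Lemma 11.** *Let $|Q|\le e^{m/8192}$, and let real numbers $a_w$, $w\in Q$, be given. If their sum over every fibre of every $\pi_i$ has absolute value at most $\beta$, then $\sum|a_w|\le2\beta|Q|$.*

*Proof.* Order $Q$ by decreasing $|a_w|$. Let $d_w$ count the indices $i$ for which $w$ shares its $\pi_i$-fibre with an earlier point. By Lemma 10, the mean of $d_w$ over each initial segment is at most $m/4$. Summation by parts gives $\sum d_w|a_w|\le(m/4)\sum|a_w|$.

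In each fibre, the absolute value of the sum is at least that of the first term minus those of the others. Adding over all fibres,
$$m|Q|\beta\ge\sum_w(m-2d_w)|a_w|\ge\frac m2\sum_w|a_w|.\qquad∎$$

*Proof of Theorem 9.* We treat $n=3$ first.

*Step 1: the region.* In the plane take the *sites* $p_j=(j,j^2)$ for $1\le j\le m$, and $p_{m+1}=(2,5)$. The last site is the midpoint of $p_1$ and $p_3$.

For $j\le m$ let $H_j$ be the line through $p_j$ and $p_{j+1}$. It contains no other site. Indeed, for $j<m$ it passes below $(2,5)$, and $H_m$ meets the parabola again at abscissa $2-1/(m-2)$.

Choose algebraically independent $t_i\in(-i-1,-i)$, $1\le i\le m$. The $2m$ lines with these slopes through $p_1$ or $p_3$ are the *screens*.

At a site $p_j$ with $j\le m$, the *output* is $H_j$. The *inputs* are $H_{j-1}$ (if $j>1$) and any screens through $p_j$. We also draw *separators* through $p_j$ with the following slopes:

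- $-1$, for every $j\le m$;
- $-2,\dots,-m-1$, for $j=1,3$;
- $2j$ for $2\le j<m$, and $m+5/2$ for $j=m$.

In circular order about $p_j$, separators alternate with the other lines. So each sector at $p_j$ borders exactly one ray of an input or output. Put $A_j=4^j$, and give each sector a value $\varphi_j$ and a height $\eta$ as follows.

| The sector lies | $\varphi_j$ | $\eta$ |
|---|---|---|
| above either ray of the output | $4A_j$ | 6 |
| above the right ray of an input | $3A_j$ | 5 |
| below the right ray of an input | $A_j$ | 4 |
| above the left ray of an input | $-A_j$ | 3 |
| below the left ray of an input | $-3A_j$ | 0 |
| below either ray of the output | $-4A_j$ | 0 |

At $p_{m+1}$ put $(\varphi_{m+1},\eta)=(4A_m,2)$ above $H_m$ and $(-4A_m,1)$ below it.

Let
$$U_j=p_j+\{(x,y):|x+y|\le\mu,\ |2x+y|\le\mu\},$$
and let $U_j'$ be the concentric parallelogram of twice the size. The four lines bounding $U_j$ are its *walls*.

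The sites are integer points, totally ordered coordinatewise. So a screen or negatively sloped separator has vertical distance at least one from every other site. The remaining separators also miss the other sites. They, and the $H_j$, have integer equations with coefficients $m^{O(1)}$. We may therefore take $\mu=m^{-C_0}$, for a fixed integer $C_0$, so that the $U_j'$ are disjoint and $U_j'$ meets only its own walls and the lines drawn through $p_j$.

Use the heights at $p_j$ inside $U_j$, and put $\eta=0$ outside all the $U_j$. Let $S_m$ be the closure of
$$\{(zp,z):p\in\mathbb R^2,\ 0<z<\eta(p)\}.$$
This is a union of $O(m)$ pyramids with apex at the origin $O$, each with a bounded number of faces. Computing each pyramid as a conjunction, and then their disjunction, proves (ii).

*Step 2: the condition number.* The essential planes are among the cones over our $O(m)$ lines and the planes $z=1,\dots,6$. Their unnormalised coefficients are integer polynomials in $t=(t_i)$ of degree at most one, with coefficients $m^{O(1)}$. So the determinants defining $R$ come from $O(m^4)$ integer polynomials of degree at most four.

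The product of those that are not identically zero has degree $O(m^4)$. It is therefore nonzero at some point of $\prod_i(-i-1,-i)$ whose coordinates have a common denominator $O(m^4)$. At that point each factor has absolute value at least $m^{-O(1)}$. Choose the algebraically independent $t_i$ close enough to this point. Normalising the coefficient vectors costs a factor $m^{O(1)}$, and (i) follows.

*Step 3: realisability and the upper bound.* Each $\varphi_j$ is an odd step function of direction about $p_j$, hence a combination of the sign functions of its lines. The line $H_j$ has coefficient $4A_j$ in both $\varphi_j$ and $\varphi_{j+1}$.

Let $\varphi$ be the sum of all these terms, counting each $H_j$ once, together with a term $-10A_m$ on the outer side of each wall. There are constants $C_j$ such that
$$\varphi=C_j+\varphi_j\ \text{ on }U_j,\qquad\varphi\le C_j-6A_m\ \text{ on }U_j'\setminus U_j.$$

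Choose nondecreasing functions $T_j$ on $[0,7]$ such that:

- $T_j(z)-\lfloor z\rfloor$ is continuous, with Lipschitz constant $2^{O(m)}$;
- $T_j(0)=-2A_j$ for $j\le m$, and $T_{m+1}(0)=-5A_m$;
- if a sector at $p_j$ has value $v$ and height $\eta>0$, then $T_j$ jumps from $v-\frac12$ to $v+\frac12$ at $z=\eta$.

This is possible because $A_j\ge4$. Choose also functions $\chi_j:\mathbb R^2\to[0,1]$, equal to $1$ on $U_j$, supported in $U_j'$, and with Lipschitz constant $m^{O(1)}$. With $B=1+\max\varphi$, define
$$G(p,z)=\sum_j\chi_j(p)\bigl(\varphi(p)-C_j-T_j(z)\bigr)+\Bigl(1-\sum_j\chi_j(p)\Bigr)\bigl(\varphi(p)-B-\lfloor z\rfloor\bigr).$$

Let $\Omega$ be a square of side $m^{O(1)}$ containing the $U_j'$, and let $K=\{(zp,z):p\in\Omega,\ 0\le z\le7\}$. By the choice of the $T_j$, almost everywhere in $K$ we have $G\ge\frac12$ on $S_m$ and $G\le-\frac12$ off $S_m$. Moreover
$$G=\varphi(p)-\lfloor z\rfloor-u(p)-\sum_j\chi_j(p)\theta_j(z),\qquad\theta_j(z)=T_j(z)-\lfloor z\rfloor-T_j(0),$$
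where $u$ has supremum and Lipschitz constant $2^{O(m)}$ on $\Omega$. Since $|\theta_j(z)|\le2^{O(m)}z$, the last sum has the same bounds as a function of the point $(zp,z)\in K$.

For $d\ge2$, a $1$-Lipschitz function bounded by $1$ on the unit ball of $\mathbb R^d$ can be approximated uniformly within $O(N^{-1/d})$ by a combination of $N$ threshold units [16, Corollary 2.4]. After Lipschitz extension and rescaling, we can thus approximate $u$ on $\Omega$, and the last sum on $K$, each within $1/8$, using $2^{O(m)}$ units.

For $z>0$, a threshold unit in $p$ is a threshold unit in $(zp,z)$. We have therefore realised $S_m$ within $K$. Five further units, with large negative weights outside the faces of $K$, realise it in $\mathbb R^3$.

*Step 4: the weights must double.* Suppose a network $g$ with $N\le e^{m/8192}$ units realises $S_m$. Separate the units whose planes contain $O$ from the rest. For $X=(zp,z)$ with $z>0$, off the planes of the network,
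$$g(X)=\gamma(p)+Z(X),\qquad Z(X)=\sum_{w\in Q}a_w\mathbf 1[w\cdot X>1],$$
where $\gamma$ is a planar network, $Q\subset\mathbb R^3$ and $|Q|\le N$. For a nonvertical line $H$, let $\beta(H)$ be the jump of $\gamma$ upwards across $H$.

Near $p_j$, with $j\le m$, the function $\gamma$ is a constant plus an odd function $\psi$ of direction. For all but finitely many $z>0$, $Z$ is constant near $(zp_j,z)$. Taking such a $z$ between two heights shows that $\psi$ is strictly larger in a direction of greater height.

Let $v$ and $v'$ be the values of $\psi$ just below and just above the right ray of an input. Just above its left ray the value is $-v$. The heights give $-v<v<v'$, so
$$0<\beta(\text{input})=v'-v<v'.$$
Let $u_1,u_2$ be the values just above the two rays of the output. Both exceed $v'$, and by oddness $\beta(H_j)=u_1+u_2$. Thus the jump of the output is more than twice that of each input.

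Let $\beta>0$ be the largest jump of a screen. Then $\beta(H_3)>2\beta$, and so
$$\beta(H_m)>2^{m-2}\beta.\tag{3.1}$$

*Step 5: cancellation on the screens.* Fix $j\in\{1,3\}$, and put $e_j=(3p_j,3)$ and $Q_j=\{w\in Q:w\cdot e_j>1\}$. The cone over the $i$th screen through $p_j$ lies in the plane $\Pi$ spanned by $e_j$ and $(1,t_i,0)$.

The points $(zp,z)$ with $0<z<3$ and $p$ on the left ray of that screen in $U_j$ form a triangle $\Delta\subset\Pi$. Two of its vertices are $O$ and $e_j$. The set $S_m$ lies on one side of $\Delta$ and its complement on the other, and $g$ jumps by at most $\beta$ across $\Pi$. So at generic points of $\Delta$, the limit of $g$ from the side of $S_m$ lies in $(0,\beta)$.

Let $w\in Q_j$. The line $\{X\in\Pi:w\cdot X=1\}$ misses $O$, and it meets the interior of $\Delta$ because it separates $O$ from $e_j$. Crossing it within $\Delta$ at a generic point changes the limit of $g$ by the sum of the $a_{w'}$ for which $w'$ agrees with $w$ on $\Pi$. That agreement means
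$$w'\cdot e_j=w\cdot e_j,\qquad w'_1+t_iw'_2=w_1+t_iw_2.$$
Each such sum therefore has absolute value at most $\beta$.

Group $Q_j$ by the value of $w\cdot e_j$. Within a group, $w$ is determined by $(w_1,w_2)$. Applying Lemma 11 to each group gives
$$\sum_{w\in Q_j}|a_w|\le2N\beta,\qquad j=1,3.\tag{3.2}$$

*Step 6: the contradiction.* Choose generic $z_1\in(0,1)$ and $z_2\in(2,3)$, and put $X_l=(z_lp_{m+1},z_l)$. A neighbourhood of $X_1$ lies in $S_m$, and a neighbourhood of $X_2$ lies outside it.

Let $\gamma^-$ and $\gamma^+$ be the values of $\gamma$ on the lower and upper sides of $H_m$, at a generic point close to $p_{m+1}$. Then $\gamma^-+Z(X_1)>0>\gamma^++Z(X_2)$, so
$$\beta(H_m)<Z(X_1)-Z(X_2).$$
Any $w$ contributing to this difference satisfies $w\cdot(3p_{m+1},3)>1$. The point $(3p_{m+1},3)$ is the midpoint of $e_1$ and $e_3$, so $w\in Q_1\cup Q_3$.

By (3.1) and (3.2), $2^{m-2}\beta<4N\beta$. Thus $N>2^{m-4}\ge e^{m/8192}$, a contradiction. This proves (iii) for $n=3$.

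For $n>3$ take the product with $[0,1]^{n-3}$, and carry out Step 2 for its determinants, which have degree at most $n+1$. The upper bounds need only $2(n-3)$ further units. A network realising the product restricts, on almost every three-dimensional slice over $[0,1]^{n-3}$, to one realising $S_m$. So the lower bound persists. ∎

## 4. DISCUSSION

For planar regions with rational bounding lines, Theorem 4 shows that whenever one hidden layer suffices, it suffices with size polynomial in the length of the description. The unbounded growth of $N(S)$ noted in [1] is at most polylogarithmic in the condition number. From dimension three onwards, Theorem 9 shows that a second hidden layer can save exponentially many units, even for well-conditioned regions that one hidden layer can realise.

The planar proof also gives a construction. The measure in (2.4) is explicit. By the uniform deviation bound for classes of bounded VC dimension, the majority vote of $O(V^2)$ independent samples from it realises $S$ with probability at least one half. This procedure uses real numbers, and we have not analysed rounding.

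Some questions remain. Under Gibson's hypotheses, with $R$ polynomial in $k$, the optimal exponent of $k$ lies between $2$ and $8/3$. The regions of Theorem 9 have many planes through one line, and the proof uses algebraically independent slopes. We do not know whether exponential size can be forced in $\mathbb R^3$ by planes in general position, or by planes with short integer coefficients. Nor do we know whether some well-conditioned realisable regions of $\mathbb R^3$ need more than $2^{O(k)}$ units.
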